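# A Sharp Limit to Soft Seeding: Trapping FAQ on a Ring of Communities

Claude

*Autonomous unpublished manuscript*

## Abstract

The FAQ algorithm for graph matching can be started from a doubly stochastic matrix $D_0$ that encodes uncertain prior information. We ask how good this soft seed must be when the graphs are dense, have a constant edge correlation $\rho$, and $D_0$ is independent of the graphs and their latent positions. The deciding quantity is the ratio $\mu=\operatorname{tr}(D_0)/\|D_0\|_F$.

We construct a random dot product graph model, with edge probabilities arbitrarily close to $1/2$, that has the following property. For every $D_0$ that is noisy in an explicit sense, if $1\ll\mu\le(1-\epsilon)\sqrt{2\log n}/\rho$, then with high probability every iterate of FAQ has vanishing accuracy, however long the algorithm runs.

The constant is optimal. If $\mu\ge(1+\epsilon)\sqrt{2\log n}/\rho$ and $\operatorname{tr}(D_0)\gg\log n$, then with high probability FAQ reaches the truth in two steps, in every dense inner product model of fixed dimension. For a random partly correct permutation, the threshold in our example is $\sqrt{2n\log n}/\rho$ correct matches.

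## 1 Introduction

Many comparisons between two networks require knowing which vertex of one corresponds to which vertex of the other. Graph matching estimates this correspondence from the edges. Given adjacency matrices $A$ and $B$ on $n$ vertices, it seeks a permutation matrix $P$ that minimizes $\|A-PBP^T\|_F^2$. The problem is intractable in general. A widely used heuristic is the FAQ algorithm [14], which runs Frank–Wolfe ascent on an indefinite relaxation.

Fang, Sussman and Lyzinski [6] studied FAQ when its starting point, the *soft seed*, carries uncertain prior information. For dense correlated Erdős–Rényi graphs, they proved convergence in two steps from any mixture of permutations that each have at least order $n^{1/2+\delta}$ correct matches. Their theorem extends to heterogeneous graphs under a condition on the expected gradient, which they suspected to hold widely. In their simulations, further iterations and latent structure both reduced the amount of prior information needed.

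This raises two questions. How weak can a soft seed be if FAQ is to succeed whatever the latent structure? Can more iterations make up for a weaker seed?

We answer both for dense inner product models and noisy seeds that are independent of the graphs. Our main result is an example in which communities are arranged on a ring. The errors in the seed turn the ring by a small angle in the first iteration. If the ratio of the seed's trace to its Frobenius norm diverges but stays below $(1-\epsilon)\sqrt{2\log n}/\rho$, then FAQ never undoes this rotation. A matching upper bound shows that no model in the class requires more.

Section 2 describes the algorithm and the models, and Section 3 discusses seeds and earlier work. Section 4 states the theorems, outlines their proofs and applies them to two constructions from [6]. Full proofs are in the Appendix.

## 2 Background

We write $\mathcal P_n$ and $\mathcal D_n$ for the sets of $n\times n$ permutation and doubly stochastic matrices, and $J$ for the all-ones matrix. We set $\langle X,X'\rangle=\operatorname{tr}(X^TX')$ and write $\|\cdot\|$ for the operator or Euclidean norm. A matrix $Q\in\mathcal P_n$ corresponds to the permutation $q$ with $Q_{i,q(i)}=1$.

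Throughout, $\tau=\sqrt{2\log n}$. "With high probability" means with probability $1-o(1)$. Constants may depend on the fixed model parameters.

### 2.1 The FAQ algorithm

FAQ maximizes $f(X)=\langle AXB,X\rangle$ over $\mathcal D_n$. Starting at $D_0$, it repeats two steps for $k=1,2,\dots$

1. Choose $P_k\in\mathcal P_n$ to maximize $\langle AD_{k-1}B,P_k\rangle$.
2. Choose $D_k$ to maximize $f$ on the segment from $D_{k-1}$ to $P_k$.

When stopped, it returns a permutation $P$ that maximizes $\langle D_k,P\rangle$. Our results hold for every way of breaking ties.

The derivative of $f$ along the segment is affine, and it is nonnegative at $D_{k-1}$. Hence

$$\langle AP_kB,\,P_k-D_{k-1}\rangle>0\quad\Longrightarrow\quad D_k=P_k. \tag{1}$$

### 2.2 Model

**Definition 1 (Dense inner product model).** Fix $d\ge1$, a symmetric $d\times d$ matrix $S$, $p_0>0$ and $\rho\in(0,1]$. Draw $x_1,\dots,x_n$ independently from a distribution on the unit ball of $\mathbb R^d$. The distribution may depend on $n$, and must satisfy $x^TSx'\in[p_0,1-p_0]$ for all $x,x'$ in its support. Put $\Lambda_{ij}=x_i^TSx_j$.

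Given the $x_i$, the pairs $(A_{ij},B_{ij})$, $i<j$, are independent, with $\mathrm{Bernoulli}(\Lambda_{ij})$ marginals and correlation $\rho$. Both matrices are symmetric with zero diagonal.

The true correspondence is the identity, and the accuracy of $X\in\mathcal D_n$ is $\operatorname{tr}(X)/n$.

**Definition 2 (Ring model).** Fix $\lambda\in(0,1/2)$. Let $K=\lceil\log n\rceil$ and $\kappa=2\pi/K$. Draw $\theta_1,\dots,\theta_n$ independently and uniformly from $\{0,\kappa,\dots,(K-1)\kappa\}$, and let

$$\Lambda_{ij}=\tfrac12+\lambda\cos(\theta_i-\theta_j).$$

Vertices with the same angle form a *community*. This is Definition 1 with $S=I_3$ and $x_i=(2^{-1/2},\sqrt\lambda\cos\theta_i,\sqrt\lambda\sin\theta_i)$.

**Remark 3.** Given the latent positions, these are correlated heterogeneous Erdős–Rényi models in the sense of [6]. The ring model is both a stochastic blockmodel and a random dot product graph. It violates the expected gradient condition of [6], because near a rotation of the ring the expected gradient prefers that rotation to the identity.

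## 3 Seeds

### 3.1 Earlier guarantees

For dense homogeneous graphs, logarithmically many correct hard seeds suffice for exact recovery [10]. Lubars and Srikant [9] considered a random permutation with a prescribed number of correct matches. In the dense case, Yu, Xu and Lin [15] showed that order $\sqrt{n\log n}$ correct matches suffice for one round of counting common neighbors, and gave heuristic and numerical evidence that one round needs that many. Araya, Braun and Tyagi [1] obtained the same sufficient order for the projected power method on Gaussian matrices.

These results are sufficient conditions. We know of no published converse for graph-independent seeds that covers arbitrarily many iterations of FAQ. The difficulty is that every iterate after the first depends on all of the edges. The question is specific to the algorithm, since other polynomial-time methods need no seeds in the dense homogeneous model [5].

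### 3.2 Strength and noise

A seed is a deterministic sequence $D_0=D_0(n)\in\mathcal D_n$. A random seed that is independent of the graphs and their latent positions is covered by conditioning on it.

**Definition 4.** Set

$$\mu(D_0)=\frac{\operatorname{tr}(D_0)}{\|D_0\|_F},\qquad \eta(D_0)=\frac{1+\operatorname{tr}(D_0^2)}{\|D_0\|_F^2}.$$

We call $\mu$ the *strength* of the seed. A sequence is *negligible* if it is $o(\log^{-C}n)$ for every $C$. The seed is *noisy* if $\eta(D_0)$ is negligible.

Since $\operatorname{tr}(D_0^2)=\sum_{ij}(D_0)_{ij}(D_0)_{ji}$, a noisy seed has a large Frobenius norm that comes mostly from wrong suggestions $i\to j$ not returned by $j\to i$. For example, a uniformly random permutation with $g\le n^{0.99}$ fixed points is noisy with high probability, and has strength $g/\sqrt n$.

In contrast, a correct partition into $s$ classes gives the block diagonal matrix that averages over each class. It has trace $s$ and strength $\sqrt s$, and it is not noisy.

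## 4 Theoretical limits of FAQ

We say that FAQ is *trapped* if

$$D_1=P_1,\qquad \operatorname{tr}P_1\le \frac n{\log^4n},\qquad \operatorname{tr}P_k\le\sqrt n\log^4n\quad\text{for all }k\ge2.$$

For large $n$, every iterate of a trapped run has accuracy at most $\log^{-4}n$.

**Theorem 5.** *Fix $\lambda\in(0,1/2)$, $\rho\in(0,1]$ and $\epsilon\in(0,1)$. Let $(A,B)$ follow the ring model, and let $D_0$ be any noisy seed with*

$$\rho\,\mu(D_0)\le(1-\epsilon)\sqrt{2\log n}.$$

*Then FAQ is trapped with probability at least $c-o(1)$, where $c=c(\lambda)>0$. If also $\mu(D_0)\to\infty$, then FAQ is trapped with high probability.*

The theorem allows $\lambda$ to be an arbitrarily small constant. It also allows $\rho=1$, where the two graphs are identical. The next result shows that the example is extremal.

**Theorem 6.** *Fix $\epsilon>0$ and let $(A,B)$ follow any dense inner product model. Let $D_0$ be any seed with $\operatorname{tr}(D_0)/\log n\to\infty$ and*

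$$\rho\,\mu(D_0)\ge(1+\epsilon)\sqrt{2\log n}.$$

*Then $D_2=I$ with high probability.*

Theorem 6 needs no condition on the expected gradient. Unlike the theorems of [6], it concerns one seed at a time.

We now outline the proof of Theorem 5. Write $F=\|D_0\|_F$. Up to terms that matter little, the first gradient has three parts:

- noise of order $F$ in each entry;
- a diagonal bonus of order $\rho\mu F$, due to the edge correlation;
- a low-rank term that favors a rotation of the ring by a random angle of order $1/\mu$.

Below the threshold, the bonus loses to the largest noise entry in almost every row. The gain from rotating, however, is only of order $F/\mu$ per vertex, which is much smaller than the noise. Entrywise bounds therefore cannot show that the rotation occurs.

Instead, we show that the optimal assignment value agrees with that of a Gaussian problem, up to a negligible multiple of $nF$. The Gaussian problem has a rotational symmetry, and this forces $P_1$ to follow the favored rotation to within $2\kappa$. We then find a convex set of rotated matrices that contains $P_1$ and that FAQ cannot leave. This last step is uniform over the set, so dependence between iterations plays no role.

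That symmetries of $\Lambda$ may obstruct soft seeding was noted in [6], and sensitivity to an initial rotation is familiar in Procrustes alignment [7]. Here the seed identifies the right orientation up to an angle $o(1)$, and this is still not enough.

**Remark 7.** The proof uses exact line search only in the first step. Theorem 5 therefore holds for any step size rule whose first step is full, including the projected power method with exact assignment.

The theorem concerns the iterates. For the final rounding we have the following. In a trapped run, write $D_k=\sum_{j\le k}\alpha_jP_j$ and $\alpha^*=\max_j\alpha_j$. Then $\max_P\langle D_k,P\rangle\ge\alpha^*n$, while $\operatorname{tr}D_k\le\alpha^*\sum_{j\le k}\operatorname{tr}P_j$. So rounding does not return $I$ for any $k\le n^{0.49}$. We do not analyze rounding at later times.

### 4.1 Implications for constructing seeds

#### 4.1.1 Partly wrong seeds

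In [6], a list of $s$ one-to-one seed pairs is encoded by putting $1$ on each pair and $1/(n-s)$ on the block of unseeded rows and columns. We can now say how many of the pairs must be right.

**Corollary 8.** *In the ring model, let $s=\lceil n^a\rceil$ for a fixed $a\in(0,1]$. Suppose that $g=\lfloor c\sqrt{2s\log n}/\rho\rfloor$ pairs are correct, for a fixed $c>0$, and that at most $\sqrt s$ wrong pairs have their reverse in the list. With high probability, $D_2=I$ if $c>1$, and FAQ is trapped if $c<1$.*

*Proof.* We have $\operatorname{tr}D_0\in[g,g+1]$, $\|D_0\|_F^2\in[s,s+1]$ and $\operatorname{tr}(D_0^2)\le g+\sqrt s+3$. Apply Theorems 5 and 6. ∎

The case $a=1$ includes the random seeds of [9, 15]. Thus the exponent $1/2$ in [6] cannot be lowered across this class of models, even for typical seeds and unlimited iterations.

#### 4.1.2 Random perturbations

It is also suggested in [6] that informative and random initializations can be combined by taking convex combinations. A vanishing amount of such randomness can destroy a good seed.

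**Corollary 9.** *In the ring model, let $\Pi$ be the matrix of a correct partition into $s=\lceil n^a\rceil$ classes, independent of the graphs and angles, with $a\in(0,1/2)$ fixed. Let $P$ be an independent uniform permutation matrix. For a fixed $c\ge0$, put*

$$D_0=(1-\alpha)\Pi+\alpha P,\qquad \alpha=\frac{c\rho s}{\sqrt{2n\log n}}.$$

*With high probability, $D_2=I$ if $c<1$, and FAQ is trapped if $c>1$.*

*Proof.* The quantities $\operatorname{tr}P$, $\operatorname{tr}(P^2)$ and $\langle\Pi,P\rangle$ have bounded means. So with high probability $\operatorname{tr}D_0\sim s$, $\operatorname{tr}(D_0^2)\sim s$ and $\|D_0\|_F^2\sim s+\alpha^2n$. For $c>0$ the seed is noisy and $\rho\mu\sim\tau/c$. For $c=0$ its strength is $\sqrt s$. ∎

## 5 Discussion

For noisy graph-independent seeds, strength $\sqrt{2\log n}/\rho$ is the exact requirement for FAQ to converge with high probability in every dense inner product model. Iterations beyond the second do not lower it.

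The trace alone does not determine the outcome. In the ring model, a correct partition with trace $\log^2n$ succeeds, while a random permutation with $\sqrt{n\log n}$ fixed points fails.

Several cases remain open. The trap needs $\lambda>0$, so we do not determine the threshold in the homogeneous model, and it may be lower. The rotation comes from the asymmetry of the seed, so Theorem 5 says nothing about correct partitions with few classes. For seeds of bounded strength, we prove failure only with probability bounded away from zero.

## Appendix A. Propositions

We use the inequalities of Hoeffding, Bernstein, McDiarmid and Efron–Stein [2], together with the three results below. Let $\bar A,\bar B$ denote $A,B$ minus their conditional means given the latent positions, and let $v_{ij}=\Lambda_{ij}(1-\Lambda_{ij})$.

**Proposition 10 (Hanson–Wright).** *Let $(a_k,b_k)$ be independent pairs of centered variables bounded by $1$. For any matrix $M$ and $u\ge1$, with probability at least $1-e^{-u}$,*

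$$|a^TMb-\mathbb E\,a^TMb|\le C\big(\|M\|_F\sqrt u+\|M\|u\big).$$

*Given the latent positions, the same bound holds when each of $a,b$ lists the entries of $\bar A$ or of $\bar B$.*

*Proof.* The off-diagonal part is four times the average of $\sum_{k\in T,\,l\notin T}M_{kl}a_kb_l$ over all index sets $T$. Each such sum is a quadratic form in independent variables, so by [13] its $L^u$ norm obeys the stated bound. Averaging preserves this bound. Hoeffding's inequality handles the diagonal part, and Markov's inequality gives the claim. For the last assertion, split each matrix into its two triangles. ∎

**Proposition 11 ([3]).** *If two Gaussian vectors in $\mathbb R^m$ have equal means and their covariances differ entrywise by at most $\delta$, then their expected maxima differ by at most $2\sqrt{\delta\log m}$.*

**Proposition 12 ([4]).** *Let $T=\sum_{i<j}T_{ij}$, where $T_{ij}$ is a function of the $i$th and $j$th of $n$ independent variables and has conditional mean zero given either one. Let $\sigma^2=\operatorname{Var}T$. If $\max_i\sum_j\mathbb ET_{ij}^2=o(\sigma^2)$ and $\mathbb ET^4/\sigma^4\to3$, then $T/\sigma$ converges in law to $N(0,1)$.*

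## Appendix B. Main Lemma

The following lemma compares the maximum of a quadratic process with that of a Gaussian process. The method, interpolation through a smoothed maximum, comes from [3, 8, 12]. Our version tolerates a large covariance error of low rank.

Let $\xi_e$ be finitely many independent centered vectors in $\mathbb R^2$, with covariances $\Sigma_e$. For $\alpha=1,\dots,m$, let $N_\alpha=N_\alpha^{\rm lin}+N_\alpha^{\rm quad}$ be a linear form plus a quadratic form in these vectors, with no product of two coordinates of the same $\xi_e$. Write $\nabla_e$ for the gradient in $\xi_e$, and set

$$d_{e\alpha}=\nabla_eN_\alpha,\qquad c_{e\alpha}=\nabla_e\big(N^{\rm lin}_\alpha+\tfrac12N^{\rm quad}_\alpha\big),\qquad \Gamma(\alpha,\alpha')=\sum_ec_{e\alpha}^T\Sigma_ed_{e\alpha'}.$$

Neither $c_{e\alpha}$ nor $d_{e\alpha}$ depends on $\xi_e$, and $N_\alpha=\sum_ec_{e\alpha}\cdot\xi_e$. Put $V=\mathbb E\max_\alpha\sum_e(\|c_{e\alpha}\|^2+\|d_{e\alpha}\|^2)$.

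**Lemma 13.** *Suppose that all $\xi_e,c_{e\alpha},d_{e\alpha}$ are bounded by a constant. Let $Y$ be a centered Gaussian vector, and suppose that*

$$\Gamma(\alpha,\alpha')=\operatorname{Cov}(Y_\alpha,Y_{\alpha'})+\sum_{l=1}^R\phi_l(\alpha)\psi_l(\alpha')+\Delta(\alpha,\alpha'),$$

*where $\phi_l,\psi_l$ are deterministic and bounded by $\sigma$, and $\mathbb E\max|\Delta|\le\delta$. Then for all $h\in\mathbb R^m$ and $\beta\in(0,1]$,*

$$\mathbb E\Big|\max_\alpha(h_\alpha+N_\alpha)-\mathbb E\max_\alpha(h_\alpha+Y_\alpha)\Big|\le C\Big(\frac{\log m}\beta+\beta\delta+\beta^2V+\sqrt V+R\sigma\Big).$$

*Proof.* Resampling $\xi_e$ lowers the maximum by at most $C\|d_{e\alpha^*}\|$, where $\alpha^*$ is the original maximizer. By the Efron–Stein inequality, the maximum has variance at most $CV$. It remains to compare means.

Take $Y$ independent of $\xi$. Let $Y^\pm=\frac12\sum_lg_l^\pm(\phi_l\pm\psi_l)$, with new independent standard Gaussians $g_l^\pm$. Adding either vector changes an expected maximum by at most $R\sigma$. The matrix $\Gamma+\operatorname{Cov}(Y^-)-\operatorname{Cov}(Y+Y^+)$ has the same symmetric part as $\Delta$.

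Define

$$G(x)=\beta^{-1}\log\sum_\alpha e^{\beta(h_\alpha+x_\alpha)},\qquad Z=\sqrt u\,(N+Y^-)+\sqrt{1-u}\,(Y+Y^+).$$

The function $G$ is within $\beta^{-1}\log m$ of the maximum. Its $j$th derivative is $\beta^{j-1}$ times a joint cumulant under the probability weights $\pi_\alpha(x)\propto e^{\beta(h_\alpha+x_\alpha)}$. Hence $\sum_{\alpha,\alpha'}|\partial_{\alpha\alpha'}G|\le2\beta$ and

$$|G'''(x)[a,b,b']|\le C\beta^2\sum_\alpha\pi_\alpha(x)\big(|a_\alpha|^3+|b_\alpha|^3+|b'_\alpha|^3\big).$$

Write $Z_\alpha=Z^e_\alpha+\sqrt u\,d_{e\alpha}\cdot\xi_e$, where $Z^e$ does not depend on $\xi_e$. Expand $\partial_\alpha G(Z)$ to first order about $Z^e$, average over $\xi_e$, and then replace $Z^e$ by $Z$ in the resulting second derivative. Both errors are third-derivative terms evaluated between $Z^e$ and $Z$. Since $\beta\le1$, the weights at those points are at most $C\pi_\alpha(Z)$. The cubes are at most a constant times the squares, so

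$$\mathbb E\sum_\alpha(c_{e\alpha}\cdot\xi_e)\,\partial_\alpha G(Z)=\sqrt u\;\mathbb E\sum_{\alpha,\alpha'}c_{e\alpha}^T\Sigma_ed_{e\alpha'}\,\partial_{\alpha\alpha'}G(Z)+O\Big(u\beta^2\,\mathbb E\sum_\alpha\pi_\alpha(Z)\big(\|c_{e\alpha}\|^2+\|d_{e\alpha}\|^2\big)\Big).$$

Sum over $e$, and apply Gaussian integration by parts to $Y$ and $Y^\pm$. This gives

$$\frac d{du}\mathbb EG(Z)=\frac12\,\mathbb E\sum_{\alpha,\alpha'}\Delta(\alpha,\alpha')\,\partial_{\alpha\alpha'}G(Z)+O(\beta^2V)=O(\beta\delta+\beta^2V).$$

Integrating over $u\in(0,1)$ completes the proof. ∎

## Appendix C. Lower Bound

We prove Theorem 5. Write $D=D_0$, $t=\operatorname{tr}D$, $F=\|D\|_F$ and $\eta=\eta(D)$. Note that $\|D\|=1$, $F\le\sqrt n$ and $\sum_kD_{kk}^2\le\operatorname{tr}(D^2)\le\eta F^2$.

The letter $\nu$ denotes a deterministic negligible sequence that may change from line to line. Negligible sequences stay negligible under positive powers and multiplication by powers of $\log n$. With $r=K\sqrt{n\log n}$, the sequences $\eta$, $1/F$ and $r/n$ are negligible.

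Let $U$ have rows $u_i=(\cos\theta_i,\sin\theta_i)$, and let $\omega_i=e^{\mathrm i\theta_i}$. For $X\in\mathcal D_n$, define

$$z(X)=\sum_{i,j}X_{ij}\bar\omega_i\omega_j,\qquad w(X)=\sum_{i,j}X_{ij}\omega_i\omega_j.$$

The argument of $z(X)$ is the average angle by which $X$ turns the ring. Put $z_0=z(D)$ and $w_0=w(D)$.

With $\bar v=\frac14-\frac{\lambda^2}2$, we have

$$v_{ik}=\bar v-\tfrac{\lambda^2}2\big(\cos2\theta_i\cos2\theta_k+\sin2\theta_i\sin2\theta_k\big).\tag{2}$$

Finally, let $D^{(1)}=D$, $D^{(2)}=D^T$ and $V_i=\operatorname{diag}(v_{i1},\dots,v_{in})$.

### C.1 The angles

**Lemma 14.** *With high probability, the following hold.*

**(T1)** *Every community has size within $\sqrt{n\log n}$ of $n/K$.*

**(T2)** *For all $i,j$ and $s,s'\in\{1,2\}$, with $H=(D^{(s)})^TV_iD^{(s')}$,*

$$U^THU=\tfrac12\delta_{ss'}\bar vF^2I_2+O(\nu F^2),\qquad \sum_lH_{ll}v_{lj}=\delta_{ss'}\bar v^2F^2+O(\nu F^2),$$

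$$\sum_kv_{ik}D_{kk}=\bar vt+O(\nu F),\qquad \|D^{(s)}U\|_F\le2F.$$

*Proof.* (T1) follows from Hoeffding's inequality. By (2), (T2) reduces to a bounded number of sums that do not depend on $i,j$. We apply Chebyshev's inequality to each. Let $g,g'\in\{1,\cos2\theta,\sin2\theta\}$ and $h,h'\in\{\cos\theta,\sin\theta\}$, viewed as vectors indexed by the vertices.

For the first and fourth claims, consider $T=\sum_kg_ky_ky'_k$, where $y=D^{(s)}h$ and $y'=D^{(s')}h'$. If $g=1$, its mean is $\langle D^{(s)},D^{(s')}\rangle\,\mathbb E h_1h'_1$. This inner product equals $F^2$ if $s=s'$, and $\operatorname{tr}(D^2)$ otherwise. If $g\ne1$, only terms whose three indices coincide contribute, so the mean is $O(\eta F^2)$.

Resampling $\theta_m$ changes $T$ by at most

$$2|y_m|+2\sum_kD^{(s)}_{km}|y'_k|+2\sum_kD^{(s')}_{km}|y_k|+4\sum_kD^{(s)}_{km}D^{(s')}_{km}.$$

The squares of these bounds sum to $O(\|y\|^2+\|y'\|^2+F^2)$, which has mean $O(F^2)$. So $\operatorname{Var}T=O(F^2)$ by the Efron–Stein inequality.

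In the second claim, the sum is at most $\operatorname{tr}(D^2)$ if $s\ne s'$. For $s=s'$, consider $\sum_{k,l}D_{kl}^2g_kg'_l$, whose mean is $F^2\,\mathbb Eg_1\,\mathbb Eg'_1+O(\eta F^2)$. Resampling $\theta_m$ changes it by at most $2\sum_l(D_{ml}^2+D_{lm}^2)\le4$, so its variance is $O(F^2)$.

For the third claim, $\sum_kD_{kk}g_k$ has mean $t\,\mathbb Eg_1$ and variance at most $\eta F^2$. ∎

Under (T1) we have $|\sum_i\omega_i^2|\le r$. Moreover, for each integer $a$ there is a permutation $q$ with $\theta_{q(i)}=\theta_i+a\kappa$ modulo $2\pi$ for all but $2r$ vertices. We call it an *$a$-shift*.

**Lemma 15.** *Fix $L\ge1$. The event*

$$\textbf{(T3)}\qquad \operatorname{Re}z_0\ge L\big(F+|\operatorname{Im}z_0|+|w_0|\big),\qquad |z_0|\le F\log^{2/3}n,\qquad |\arg z_0|\ge3\kappa$$

*has probability at least $c(L)-o(1)$, where $c(L)>0$. It has probability $1-o(1)$ if $t/F\to\infty$.*

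*Proof.* We first show that $\frac2F(U^TDU-\frac t2I_2)$ converges in law to a matrix of independent standard Gaussians. Fix a $2\times2$ matrix $M$ with $\|M\|_F=1$. The diagonal terms of $\sum_{i,j}D_{ij}u_i^TMu_j$ have total mean $\frac t2\operatorname{tr}M$ and variance $o(F^2)$.

The remaining terms sum to $T=\sum_{i<j}T_{ij}$, where $T_{ij}=D_{ij}u_i^TMu_j+D_{ji}u_j^TMu_i$. Here $\sigma^2=\operatorname{Var}T=F^2/4+O(\eta F^2)$ and $\max_i\sum_j\mathbb ET_{ij}^2=O(1)$.

In $\mathbb ET^4$, only multigraphs with four edges and no vertex of degree one contribute. Two disjoint double edges give $3\sigma^4+O(F^2)$. The others are closed walks of length four and triangles with one doubled edge. With $E=D+D^T$, their total contribution is at most a constant times

$$\operatorname{tr}(E^4)+\sum_{i,j}E_{ij}^2(E^2)_{ij}=O(F^2),$$

because $\|E\|\le2$. Proposition 12 and the Cramér–Wold device give the stated convergence.

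It follows that $(\operatorname{Re}z_0-t,\ \operatorname{Im}z_0,\ \operatorname{Re}w_0,\ \operatorname{Im}w_0)/F$ converges to $N(0,\frac12I_4)$. Since $t\ge0$, both probability claims hold for the first inequality in (T3).

Since $t\le F\tau/\rho$, with high probability $|z_0|\le F\log^{2/3}n$ and $|\operatorname{Im}z_0|\ge F\log^{-1/4}n$. Then $|\arg z_0|\ge\log^{-11/12}n\ge3\kappa$ for large $n$. ∎

From now on we fix angles that satisfy (T1)–(T3), with $L=L(\lambda)$ chosen in Proposition 18. All estimates are uniform over such angles.

### C.2 Replacing the noise

We have $A=\frac12J+\lambda UU^T+\bar A-(\frac12+\lambda)I$, and likewise for $B$. Therefore, uniformly over $X,X'\in\mathcal D_n$,

$$\langle AXB,X'\rangle=c_0+\frac{\lambda^2}2\operatorname{Re}\Big[\overline{z(X)}z(X')+\overline{w(X)}w(X')\Big]+\sum_{i,k}\bar A_{ik}\bar B_{ik}X_{kk}X'_{ii}+N(X,X')+O(n),\tag{3}$$

where

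$$N(X,X')=\lambda\langle\bar AXUU^T+UU^TX\bar B,\,X'\rangle+\sum_{\{i,k\}\ne\{l,j\}}\bar A_{ik}X_{kl}\bar B_{lj}X'_{ij}.$$

The terms involving $J$ form $c_0$, which does not depend on $X$ or $X'$. The second term is $\lambda^2\langle UU^TXUU^T,X'\rangle$, rewritten by the product formula for cosines. The $O(n)$ term collects the contributions of $I$ and the sum $\sum_{i,k}\bar A_{ik}\bar B_{ik}X_{ki}X'_{ik}$. The third term has absolute value at most $\operatorname{tr}X\operatorname{tr}X'$.

For permutation matrices $X,X'$, the variable $N(X,X')$ is centered, and each vertex pair affects it by $O(1)$. By McDiarmid's inequality, a union bound over $(n!)^2$ pairs, and bilinearity, with high probability

$$\max_{X,X'\in\mathcal D_n}|N(X,X')|=O\big(n^{3/2}\sqrt{\log n}\big)=O(nr).\tag{4}$$

The first step needs a finer estimate. Let $W_{ij}\in\mathbb R$ and $g_i,g'_j\in\mathbb R^2$ be independent standard Gaussians, and set

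$$Y_Q=\bar vF\sum_iW_{i,q(i)}+\lambda F\sqrt{\bar v/2}\,\sum_i\big(g_i\cdot u_{q(i)}+u_i\cdot g'_{q(i)}\big).$$

Its covariance is

$$\operatorname{Cov}(Y_Q,Y_{Q'})=\bar v^2F^2\langle Q,Q'\rangle+\tfrac12\lambda^2\bar vF^2\big(\langle QU,Q'U\rangle+\langle Q^TU,Q'^TU\rangle\big).\tag{5}$$

**Proposition 16.** *For every deterministic $h:\mathcal P_n\to\mathbb R$,*

$$\mathbb E\Big|\max_Q\big(h_Q+N(D,Q)\big)-\mathbb E\max_Q(h_Q+Y_Q)\Big|\le\nu nF.$$

*Proof.* We apply Lemma 13 with $\xi_{\{i,k\}}=(\bar A_{ik},\bar B_{ik})$. Its covariance has entries $v_{ik}\rho_{ss'}$, where $\rho_{11}=\rho_{22}=1$ and $\rho_{12}=\rho_{21}=\rho$. Put $\bar B^{(1)}=\bar B$, $\bar B^{(2)}=\bar A$, $q_1=q$, $q_2=q^{-1}$, and

$$M^{s,\gamma}=D^{(s)}\big(\lambda UU^T+\gamma\bar B^{(s)}\big),\qquad\gamma\in\{\tfrac12,1\}.$$

For $e=\{i,k\}$, coordinate $s$ of $d_{eQ}$ is $M^{s,1}_{k,q_s(i)}+M^{s,1}_{i,q_s(k)}$, up to an error caused by the excluded products $\bar A_e\bar B_e$. The same holds for $c_{eQ}$ with $\gamma=\frac12$. The error is at most

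$$\chi_{eQ}=D_{kk}Q_{ii}+D_{ii}Q_{kk}+D_{ki}Q_{ik}+D_{ik}Q_{ki},\qquad\text{and}\quad\sum_e\chi_{eQ}^2=O(\eta nF^2).$$

The entries of $M^{s,\gamma}$ are bounded, and $\mathbb E\|M^{s,\gamma}\|_F^2=O(nF^2)$ by (T2). Hence $V=O(nF^2)$. By the Cauchy–Schwarz inequality, up to an error whose maximum over $Q,Q'$ has mean at most $\nu nF^2$,

$$\Gamma(Q,Q')=\sum_{s,s'}\rho_{ss'}\sum_{i,k}v_{ik}\,M^{s,1/2}_{k,q_s(i)}\Big(M^{s',1}_{k,q'_{s'}(i)}+M^{s',1}_{i,q'_{s'}(k)}\Big).\tag{6}$$

We treat the two summands in turn. The estimates below fail with probability $O(n^{-10})$. Since (6) is always $O(n^2)$, such failures do not affect the bound in mean.

*First summand.* Fix $i,j,j'$ and take $H$ from (T2), so that $\|H\|\le1$ and $\|H\|_F\le F$. Then

$$\sum_kv_{ik}M^{s,1/2}_{kj}M^{s',1}_{kj'}=\big(\lambda Uu_j+\tfrac12\bar B^{(s)}_{\cdot j}\big)^TH\big(\lambda Uu_{j'}+\bar B^{(s')}_{\cdot j'}\big).$$

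The deterministic term is given by (T2). The two linear terms have coefficient vectors of norm $O(F)$, so they are $O(F\tau)$. By Proposition 10, the bilinear term is within $O(F\tau+\tau^2)$ of its mean, which is $\frac12\rho_{ss'}\delta_{jj'}\sum_lH_{ll}v_{lj}+O(1)$. Thus, simultaneously for all $i,j,j'$, the display equals

$$\tfrac12\delta_{ss'}\bar vF^2\big(\lambda^2\,u_j\cdot u_{j'}+\bar v\,\delta_{jj'}\big)+O(\nu F^2).$$

Setting $j=q_s(i)$ and $j'=q'_{s'}(i)$ and summing gives (5), up to $O(\nu nF^2)$.

*Second summand.* By (2), this is a combination of a bounded number of terms of the form

$$\operatorname{tr}\Big[\big(\lambda UU^T+\tfrac12\bar B^{(s)}\big)\,E\,\big(\lambda UU^T+\bar B^{(s')}\big)\,E'\Big].$$

Each of $E,E'$ is a permutation matrix times a diagonal contraction times $D$ or $D^T$, in that order. The matrix $E$ is determined by $Q$, and $E'$ by $Q'$. Both satisfy $\|E\|\le1$, $\|E\|_F\le F$ and $\|EU\|_F\le2F$. Expanding the trace gives three kinds of terms.

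- The deterministic term is $\lambda^2\operatorname{tr}[(U^TEU)(U^TE'U)]$. It is a sum of four products $\phi(Q)\psi(Q')$ with factors of size $O(\sqrt nF)$.
- The linear terms have coefficient vectors of norm $O(\sqrt nF)$. By Hoeffding's inequality and a union bound over $Q,Q'$, they are $O(nF\tau)$.
- The bilinear term has a coefficient matrix with Frobenius norm at most $F^2$ and operator norm at most $1$. By Proposition 10 and a union bound, it is within $O(F^2\sqrt{n\log n}+n\log n)$ of its mean.

That mean is

$$\tfrac12\rho_{ss'}\sum_{a\ne b}v_{ab}\big(E_{ba}E'_{ba}+E_{bb}E'_{aa}\big)=\tfrac12\rho_{ss'}\sum_{a,b}v_{ab}E_{bb}E'_{aa}+O(F^2).$$

By (2), the last sum consists of three products $\phi(Q)\psi(Q')$ with factors of size $O(\sqrt nF)$.

So Lemma 13 applies with $m=n!$, $R=O(1)$, $\sigma=O(\sqrt nF)$ and $\delta=\nu nF^2$. Enlarge $\nu$ so that $\nu\ge F^{-1/2}$, and take $\beta=1/(F\sqrt\nu)$. The resulting bound is $O(nF\sqrt\nu\log n+n\sqrt F+\sqrt nF)$, a negligible multiple of $nF$. ∎

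### C.3 The Gaussian problem

For complex $z,w$ and $b\ge0$, define

$$h^{z,w,b}_Q=\frac{\lambda^2}2\operatorname{Re}\big[\bar z\,z(Q)+\bar w\,w(Q)\big]+b\operatorname{tr}Q,\qquad\Psi(z,w,b)=\mathbb E\max_Q\big(h_Q^{z,w,b}+Y_Q\big).$$

**Lemma 17.** *Fix $\delta\in(0,1)$. Suppose that $|z|,|w|\le F\log n$ and $0\le b\le(1-\delta)\bar vF\tau$. Then, for large $n$:*

1. $0\le\Psi(z,w,b)-\Psi(z,w,0)\le\nu nF$.
2. $|\Psi(ze^{\pm2\mathrm i\kappa},w,0)-\Psi(z,w,0)|\le\nu nF$.
3. $\Psi(z,w,0)-\Psi(0,0,0)\ge\frac{\lambda^2}2n\operatorname{Re}z-C_1nF$, *for an absolute constant $C_1$.*

*Proof.* (1) The lower bound is immediate. For the upper bound, it suffices to show that the maximizer has at most $\nu n$ fixed points in expectation.

Call $i$ *exceptional* if $W_{ii}>\delta\tau/2$. The expected number of exceptional vertices is at most $n^{1-\delta^2/4}$. For $i\ne j$, draw an arc $i\to j$ if $W_{ij}>(1-\delta/2)\tau$. Arcs appear independently, with probability $p\ge n^{-1+\delta/2}$.

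The non-exceptional fixed points of the maximizer within one community span no directed cycle. Indeed, replacing them by such a cycle would leave $z(Q)$, $w(Q)$ and the $g,g'$ terms unchanged. It would strictly increase the remaining terms, because $b+\bar vFW_{ii}<\bar vFW_{ij}$ along each arc.

An acyclic set has an ordering with no backward arc. So an acyclic set of size $m=\lceil n^{1-\delta/4}\rceil$ exists with probability at most $n^me^{-pm(m-1)/2}\le1/n$. The expected number of fixed points is therefore at most $n^{1-\delta^2/4}+Km+1$.

(2) Let $\pi$ be a $1$-shift. Consider the bijection $Q\mapsto\tilde Q$ of $\mathcal P_n$ that replaces each matched pair $(i,j)$ by $(\pi^{-1}(i),\pi(j))$. Then

$$z(\tilde Q)=e^{2\mathrm i\kappa}z(Q)+O(r),\qquad w(\tilde Q)=w(Q)+O(r).$$

By (5), the covariances of $(Y_{\tilde Q})$ and $(Y_Q)$ differ by $O(rF^2)$. Proposition 11 bounds the difference in the claim by $O(rF\log n+F\sqrt{rn\log n})$.

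(3) Maximizing each row of $W$ separately gives $\Psi(0,0,0)\le\bar vFn\tau+O(nF)$. For a lower bound on $\Psi(z,w,0)$ we use greedy assignment, a standard device for Gaussian costs (see [11]).

Process the rows in order. Match each to the free column of its own community with the largest $W_{ij}$. The resulting $Q$ has $z(Q)=n$ and $|w(Q)|\le r$, and its $g,g'$ terms have mean zero. A row with $m$ free columns gains on average at least

$$\sqrt{2\log m}-O(1)\ge\tau-\frac{2\log(n/m)}\tau-O(1).$$

By (T1), the terms $\log(n/m)$ sum to at most $n\log(2eK)=o(n\tau)$. So $\mathbb EY_Q\ge\bar vFn\tau-O(nF)$. ∎

### C.4 The first step

**Proposition 18.** *If $L=L(\lambda)$ is large enough, then with high probability*

$$\operatorname{tr}P_1\le\nu n,\qquad\operatorname{Re}z(P_1)\ge0.999n,\qquad|\arg z(P_1)|\ge\kappa,\qquad D_1=P_1.$$

*Proof.* Let $b_0=\rho\bar vt$, so that $b_0\le(1-\epsilon)\bar vF\tau$. By Hoeffding's inequality and (T2), with high probability $\sum_k\bar A_{ik}\bar B_{ik}D_{kk}=b_0+O(\nu F)$ for all $i$. By (3), $P_1$ then maximizes $h_Q^{z_0,w_0,b_0}+N(D,Q)$ up to an error $\nu nF$.

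Apply Proposition 16 and Markov's inequality to $(z_0,w_0,b_0)$ and to each of the four triples $(z,w,b)$ used below. Combined with Lemma 17(1) for $\delta=\epsilon/2$, this gives, with high probability,

$$h_{P_1}^{z,w,b}-h_{P_1}^{z_0,w_0,b_0}\le\Psi(z,w,0)-\Psi(z_0,w_0,0)+\nu nF.\tag{7}$$

Write $z_1=z(P_1)$ and $w_1=w(P_1)$.

*Trace.* The triple $(z_0,w_0,b_0+F)$ gives $\operatorname{tr}P_1\le\nu n$.

*Real part.* The triple $(0,0,b_0)$ and Lemma 17(3) give

$$\operatorname{Re}(\bar z_0z_1+\bar w_0w_1)\ge n\operatorname{Re}z_0-2(C_1+1)\lambda^{-2}nF.$$

Since $|z_1|,|w_1|\le n$, (T3) yields

$$\operatorname{Re}z_1\ge n\Big(1-\frac{2(C_1+1)}{\lambda^2L}\Big).$$

Choose $L$ so that the right side is at least $0.999n$. Then $|\arg z_1|<0.045$.

*Angle.* Let $\psi=\arg z_1-\arg z_0$, so that $|\psi|<1$. The triples $(z_0e^{\pm2\mathrm i\kappa},w_0,b_0)$ and Lemma 17(2) give

$$\lambda^2|z_0||z_1|\,\sin\kappa\,\sin(\pm\psi-\kappa)\le\nu nF.$$

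As $|z_0|\ge F$, we get $|\psi|\le\kappa+\nu\le2\kappa$. By (T3), $|\arg z_1|\ge\kappa$.

*Step size.* We have $|z_0|,|w_0|\le\sqrt n\log n$. So (3) and (4) give $\langle AP_1B,P_1-D\rangle\ge\frac{\lambda^2}2|z_1|^2-o(n^2)>0$. By (1), $D_1=P_1$. ∎

### C.5 All later steps

Let $\psi_a=(a+\frac12)\kappa$, and define

$$\gamma(z)=\max_a\frac{\operatorname{Re}(ze^{-\mathrm i\psi_a})}{\cos(\kappa/2)}.$$

This is the gauge of the regular polygon with vertices $e^{\mathrm ia\kappa}$. In particular, $\gamma(z)\ge|z|$.

**Lemma 19.** *Every $X\in\mathcal D_n$ satisfies $\gamma(z(X))+|w(X)|\le n+2r$.*

*Proof.* Fix $a$, and let $\alpha=e^{\mathrm ia\kappa}$ and $\alpha'=e^{\mathrm i(a+1)\kappa}$. Because $X$ is doubly stochastic,

$$\sum_{i,j}X_{ij}(\omega_j-\alpha\omega_i)(\omega_j-\alpha'\omega_i)=(1+\alpha\alpha')\sum_i\omega_i^2-(\alpha+\alpha')\,w(X).$$

Since $\theta_j-\theta_i$ is a multiple of $\kappa$,

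$$|\omega_j-\alpha\omega_i|\,|\omega_j-\alpha'\omega_i|=2\big[\cos(\kappa/2)-\cos(\theta_j-\theta_i-\psi_a)\big].$$

Also $|\alpha+\alpha'|=2\cos(\kappa/2)$. The triangle inequality now gives

$$\cos(\kappa/2)\,|w(X)|\le r+n\cos(\kappa/2)-\operatorname{Re}\big(z(X)e^{-\mathrm i\psi_a}\big).$$

Divide by $\cos(\kappa/2)\ge\frac12$ and optimize over $a$. ∎

Replacing every $\theta_i$ by $-\theta_i$ leaves $\Lambda$ unchanged and conjugates $z$ and $w$. So we may assume that $\arg z(P_1)>0$. Let $a^*=\lceil0.05/\kappa\rceil$ and

$$\mathcal T=\Big\{X\in\mathcal D_n:\ \tfrac34\kappa\le\arg z(X)\le\big(a^*+\tfrac14\big)\kappa,\quad \operatorname{Re}z(X)\ge0.9n,\quad \operatorname{tr}X\le n/K^4\Big\}.$$

This set is convex. By Proposition 18, it contains $D_1$ with high probability.

**Proposition 20.** *Suppose that (4) holds and $n$ is large. For every $X\in\mathcal T$, every $Q\in\mathcal P_n$ that maximizes $\langle AXB,Q\rangle$ lies in $\mathcal T$ and has $\operatorname{tr}Q=O(K^2r)$.*

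*Proof.* Write $z(X)=Re^{\mathrm i\phi}$. By Lemma 19, $|w(X)|\le0.1n+2r\le R/4$. Let $a\in\{1,\dots,a^*\}$ be an integer nearest to $\phi/\kappa$, and put $c=\cos(\phi-a\kappa)\ge\cos(\kappa/2)$.

For $0\le l<K$, let $m_l$ count the vertices that $Q$ turns by the angle $l\kappa$. Define

$$\Delta=cn-\operatorname{Re}\big(e^{-\mathrm i\phi}z(Q)\big)=\sum_lm_l\big[c-\cos(\phi-l\kappa)\big].$$

Every summand is nonnegative. The maximum of $\operatorname{Re}(e^{-\mathrm i\phi}z)$ over the polygon is $c$, so $\gamma(z(Q))\ge n-\Delta/c$. Lemma 19 then gives $|w(Q)|\le2\Delta+2r$.

Compare $Q$ with an $a$-shift $Q^*$. It satisfies $z(Q^*)=ne^{\mathrm ia\kappa}+O(r)$, $w(Q^*)=O(r)$ and $\operatorname{tr}Q^*\le2r$. By (3), (4) and the optimality of $Q$,

$$R\Delta\le\tfrac R4(2\Delta+2r)+O\big(\operatorname{tr}X\operatorname{tr}Q+nr\big).$$

Hence $\Delta=O(K^{-4}\operatorname{tr}Q+r)$.

If $l\notin\{1,\dots,a^*\}$, then $l\kappa$ is at circular distance at least $\frac34\kappa$ from $\phi$. In that case

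$$c-\cos(\phi-l\kappa)\ge\cos(\kappa/2)-\cos(3\kappa/4)\ge\kappa^2/7.$$

Let $m_{\rm out}$ be the sum of $m_l$ over these $l$. Then $m_{\rm out}=O(K^{-2}\operatorname{tr}Q+K^2r)$. But $\operatorname{tr}Q\le m_0\le m_{\rm out}$, so

$$\operatorname{tr}Q\le m_{\rm out}=O(K^2r).$$

Finally, $z(Q)$ is within $m_{\rm out}=o(\kappa n)$ of $\sum_{l=1}^{a^*}m_le^{\mathrm il\kappa}$. This sum has argument in $[\kappa,a^*\kappa]$ and real part at least $0.99n$. Therefore $Q\in\mathcal T$. ∎

By convexity and induction, $D_k\in\mathcal T$ for all $k\ge1$, and $\operatorname{tr}P_k=O(\sqrt n\log^{7/2}n)$ for all $k\ge2$. So, given (T1)–(T3), FAQ is trapped with high probability. Lemmas 14 and 15 complete the proof of Theorem 5. ∎

## Appendix D. Upper Bound

We prove Theorem 6, and may assume that $\epsilon\le1$. Keep the notation $D,t,F$, and set

$$F_*=\frac{\rho t}{(1+\epsilon)\tau}\ge F.$$

Since $t/\log n\to\infty$, we have $\tau=o(F_*)$ and $t=o(F_*^2)$. We write $O_{\mathbb P}$ for bounds in probability. All such bounds below are uniform over $Q\in\mathcal P_n$.

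### D.1 The first step

We show that $n-\operatorname{tr}P_1=O_{\mathbb P}(n/\tau)$.

*Removing the latent structure.* Let $\mathbf X$ have rows $x_i$, and let $\hat{\mathbf X}$ have rows $x_i-\mathbb Ex_1$. Put $p=\mathbf XS\,\mathbb Ex_1$, $\hat A=A-p\mathbf 1^T$ and $\hat B=B-p\mathbf 1^T$. Then

$$ADB=\tfrac1n(A\mathbf 1)(B\mathbf 1)^T-\tfrac1n(\hat A\mathbf 1)(\hat B\mathbf 1)^T+\hat AD\hat B^T.$$

For any vectors $a,b$, we have $\langle ab^T,Q-I\rangle\le\frac12\|a-b\|^2$. Also $\|\hat A\mathbf 1\|^2$ and $\|\hat B\mathbf 1\|^2$ have mean $O(n^2)$. So the first two terms contribute at most $O_{\mathbb P}(n)$ to $\langle ADB,Q-I\rangle$.

Up to a bounded diagonal matrix, $\hat A=\mathbf XS\hat{\mathbf X}^T+\bar A$, and likewise for $\hat B$. With $\Sigma=\operatorname{Cov}(x_1)$, independence gives

$$\mathbb E\|\hat{\mathbf X}^TD\hat{\mathbf X}-t\Sigma\|_F^2=O(F^2),\qquad\mathbb E\|\bar AD\hat{\mathbf X}\|_F^2+\mathbb E\|\bar BD^T\hat{\mathbf X}\|_F^2=O(nF^2).$$

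The matrix $t\,\mathbf XS\Sigma S\mathbf X^T$ is positive semidefinite, so its inner product with $Q-I$ is nonpositive. Writing $G=\bar AD\bar B$ and using the Cauchy–Schwarz inequality, we obtain

$$\langle ADB,Q-I\rangle\le\langle G,Q-I\rangle+O_{\mathbb P}(nF).\tag{8}$$

*Diagonal entries.* Let $v_i=\mathbb E[v_{ik}\mid x_i]$ for $k\ne i$, so that $v_i\ge p_0/2$. Given $x_i$, the pairs $(\bar A_{ik},\bar B_{ik})$, $k\ne i$, are independent and centered, and their coordinates have covariance $\rho v_i$. Hence $\mathbb E(G_{ii}-\rho tv_i)^2=O(F^2)$, and

$$\sum_i|G_{ii}-\rho tv_i|=O_{\mathbb P}(nF).\tag{9}$$

*Off-diagonal entries.* Fix $i\ne j$. Set $a_k=\bar A_{ik}$ and $b_k=\bar B_{jk}$ for $k\notin\{i,j\}$, and $a_k=b_k=0$ otherwise. Then $G_{ij}=a^TDb+O(1)$. Given the latent positions and $b$, this is a sum of independent centered terms bounded by $1$, with variance at most $\sigma^2=\sum_kv_{ik}(Db)_k^2$.

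Apply Proposition 10 to $b$. Then condition on $x_i,x_j$, and apply it again, together with Hoeffding's inequality, to the pairs $(v_{ik}-v_i,\,v_{jk}-v_j)$, $k\notin\{i,j\}$. With probability $1-O(n^{-10})$,

$$\sigma^2\le\sum_{k,l}D_{kl}^2v_{ik}v_{jl}+O(F\tau+\tau^2)\le v_iv_jF^2+t+O(F\tau+\tau^2)\le(1+o(1))\,v_iv_jF_*^2.$$

Let $\ell_{ij}=(1+\epsilon/2)\tau F_*(v_i+v_j)/2$. For large $n$, Bernstein's inequality gives

$$\mathbb P(G_{ij}>\ell_{ij})\le n^{-1-\epsilon/2},\qquad\mathbb P(G_{ij}>C\tau F_*)=O(n^{-10}).$$

Since $|G_{ij}|\le n$, it follows that

$$\mathbb E\sum_{i\ne j}(G_{ij}-\ell_{ij})_+=o(nF_*).\tag{10}$$

*Conclusion.* Let $\mathcal M$ be the set of vertices that $Q$ moves. Then $\sum_{i\in\mathcal M}\ell_{i,q(i)}=(1+\epsilon/2)\tau F_*\sum_{i\in\mathcal M}v_i$. Combining (8), (9) and (10) gives

$$\langle ADB,Q-I\rangle\le-\frac{\epsilon p_0}4\,\tau F_*\,|\mathcal M|+O_{\mathbb P}(nF_*).$$

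The left side is nonnegative for $Q=P_1$. So $n-\operatorname{tr}P_1=O_{\mathbb P}(n/\tau)$.

### D.2 The second step

By Hoeffding's inequality, with high probability,

$$(AB)_{ij}=(\Lambda^2)_{ij}+\delta_{ij}\,\rho\sum_kv_{ik}+O\big(\sqrt{n\log n}\big)\quad\text{for all }i,j.$$

The matrix $\Lambda^2$ is positive semidefinite. So, with $c_1=\rho p_0/4$,

$$\langle AB,I-X\rangle\ge c_1n\,(n-\operatorname{tr}X)\tag{11}$$

for every permutation matrix $X$, and by linearity for every $X\in\mathcal D_n$. The entries of $A$ and $B$ lie in $[0,1]$, so for all $X,X'\in\mathcal D_n$,

$$|\langle A(I-X)B,\,I-X'\rangle|\le4(n-\operatorname{tr}X)(n-\operatorname{tr}X').\tag{12}$$

We claim that $n-\operatorname{tr}D_1\le c_1n/8$ with high probability. If $n-t\le c_1n/8$, this holds because both endpoints of the line search satisfy it. Otherwise,

$$\langle AP_1B,P_1-D\rangle=\langle AB,I-D\rangle+o(n^2)>0$$

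by (11). Then $D_1=P_1$ by (1), and the claim holds again.

Now (11) and (12) give $\langle AD_1B,I-Q\rangle\ge\frac12c_1n(n-\operatorname{tr}Q)$ for every $Q\in\mathcal P_n$. Thus $P_2=I$. Either $D_1=I$ already, or (11) and (1) show that the second step is full. In both cases $D_2=I$. ∎
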